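# A Sharp Threshold for Learning the Support Endpoint with Dirichlet Process Mixture Input Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a simulation input has an unknown lower limit, Xie, Li, Wu and Zhang model it by a Dirichlet process mixture (DPM) of Gamma kernels that share an unknown shift. We ask whether the posterior of this shift finds the true lower limit. Suppose that the true distribution puts mass of order $t^\gamma$ within distance $t$ of its endpoint. We show that the answer changes at $\gamma=4/3$. For $\gamma<4/3$, the endpoint posterior is consistent at every density with a finite moment of some positive order, and we find the optimal exponent at which wrong endpoints are discarded. For every $\gamma>4/3$, there is a smooth density, arbitrarily close to a shifted Gamma, for which the posterior concentrates at each smaller endpoint allowed by the prior along some sequence of sample sizes. The failure is caused by the skewness of small features far from the boundary.

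**Keywords:** Nonparametric Bayesian approach, input modeling, Dirichlet process mixtures, support endpoint, posterior consistency

## 1 Introduction

Service, repair and processing times usually have a lower limit. This limit determines quantities such as the shortest attainable cycle time, and it is rarely known. In their framework for input uncertainty, Xie, Li, Wu and Zhang [16] handle an unknown limit $a_0$ by shifting all kernels of a Gamma DPM by a common parameter $a$, which receives its own prior. Building on [15], their Corollary 1.2 states that the posterior of the input distribution remains weakly consistent. They do not study the added parameter itself. *Does the posterior of $a$ converge to $a_0$?*

Consistency for the input distribution does not settle this. Mixtures with any endpoint $a<a_0$ approximate the true density arbitrarily well in total variation, so no test rejects them uniformly. The outcome depends on how much prior mass these approximations receive.

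On the frequentist side, the sample minimum is always consistent, and sharper estimators are available [6]. Likelihood and Bayesian methods for parametric families are studied in [7, 13]. The parametric theory changes character at the boundary exponents $\gamma=1$ and $\gamma=2$.

The closest nonparametric Bayesian results restrict the model so that every density in it reveals its own endpoint. Kleijn and Knapik [8] prove an exponential Bernstein–von Mises theorem when all densities jump at the endpoint and have uniformly bounded logarithmic derivative. Kleijn and Zhao [9] prove consistency for bounded supports under a uniform lower bound on the mass near the ends. A Gamma DPM has neither property. The contraction rates for Gamma mixtures in [2] assume a known endpoint. Li, Lin and Dunson [11] study another discontinuous functional of kernel mixtures, the tail index, and find that inconsistency is common. We know of no earlier result on the endpoint posterior of a Gamma DPM.

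This paper makes three contributions.

1. For $\gamma<4/3$, we prove endpoint consistency with no smoothness, boundedness or Kullback–Leibler condition on the true density.
2. In this range, wrong endpoints have posterior probability at most $\exp\{-m^{2/(\gamma+2)-o(1)}\}$, where $m$ is the sample size. The exponent cannot be improved.
3. For every $\gamma>4/3$, we construct a smooth density at which the endpoint posterior fails to converge. For $\gamma>2$, this density meets all hypotheses of Corollary 1.2 in [16].

Section 2 states the results, Section 3 applies them to the test examples of [16], and Section 4 concludes. The proofs are in the appendices.

## 2 Posterior Inference for the Endpoint

### 2.1 Input Modeling by Shifted Gamma Mixtures

The data $\mathbf X_m=\{X_1,\dots,X_m\}$ are i.i.d. from a distribution $F^c$ with density $f^c$ and lower endpoint $a_0$. The Gamma kernel with shape $V$ and mean $u$ is
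$$h(y\mid V,u)=\frac{(V/u)^V}{\Gamma(V)}\,y^{V-1}e^{-Vy/u},\qquad y>0,$$
and $h=0$ for $y\le0$. The input model of [16] is
$$f_{a,G}(x)=\int h(x-a\mid V,u)\,dG(V,u),\qquad G\sim DP(\alpha,G_0),\qquad a\sim\pi, \tag{1}$$
with $a$ and $G$ independent.

Under $G_0$, which follows [14], $V$ is exponential with rate $\theta$, and $u$ is independently $\text{Inv-Gamma}(r,s)$. The hyper-parameters $\theta,r,s>0$ are arbitrary. The dispersion parameter $\alpha$ is either fixed or has a Gamma prior. We assume that $\pi$ is carried by a compact interval $[\underline a,\overline a]$ with $\underline a<a_0\le\overline a$, and has a density bounded away from zero there.

The posterior of the endpoint is
$$p(da\mid\mathbf X_m)\propto M(a)\,\pi(da),\qquad M(a)=\mathrm E_G\prod_{i=1}^m f_{a,G}(X_i). \tag{2}$$
We write $g_\gamma(x)=x^{\gamma-1}e^{-x}/\Gamma(\gamma)$ for $x>0$.

### 2.2 Posterior Consistency below the Threshold

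**Theorem 1.** *Let $0<\gamma<4/3$ and $0<\delta<a_0-\underline a$.*

*(i) Suppose that $F^c$ has a finite moment of some positive order, and that $\liminf_{t\downarrow0}t^{-\gamma}F^c(a_0+t)>0$. For every $\beta<2/(\gamma+2)$, almost surely for all large $m$,*
$$p(|a-a_0|>\delta\mid\mathbf X_m)\le\exp(-m^\beta).$$

*(ii) If $f^c=g_\gamma(\cdot-a_0)$ and $\beta>2/(\gamma+2)$, the reverse inequality holds almost surely for all large $m$.*

Apart from the moment condition, Part (i) places no restriction on $f^c$ away from the endpoint. The proof is in Appendix B.

### 2.3 Posterior Inconsistency above the Threshold

**Theorem 2.** *Let $\gamma>4/3$ and $0<\eta<1$. There is a density $f^c$ on $[a_0,\infty)$ with the following properties.*

*(i) It is bounded and continuous, is positive and infinitely differentiable on $(a_0,\infty)$, and has all positive moments. It is proportional to $g_\gamma(\cdot-a_0)$ on $[a_0,a_0+1]$, and $\|f^c-g_\gamma(\cdot-a_0)\|_1\le\eta$. If $\gamma>2$, it satisfies the hypotheses of Corollary 1.2 in [16].*

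*(ii) For every $a^*\in[\underline a,a_0]$, there is a non-random sequence of sample sizes along which the posterior of $a$ converges weakly to the point mass at $a^*$, almost surely.*

The proof is in Appendix C. Weak convergence to a point mass forces all quantiles to converge, which gives the following consequence for credible intervals (CrIs).

**Corollary 2.1.** *Under the conditions of Theorem 1(i), the equal-tailed CrI for $a$ of any fixed level shrinks to $a_0$ almost surely. Under the density of Theorem 2, its frequentist coverage has limit inferior zero.*

### 2.4 Origin of the Threshold

The following heuristic explains the number $4/3$. It is not used in the proofs. The prior charges about $\theta V$ in log-probability for a component of shape $V$, whose relative width is $V^{-1/2}$.

A mixture whose endpoint is too small must imitate the true boundary. Doing so at resolution $\xi$ costs about $\xi^{-2}$ in log-prior and $m\xi^\gamma$ in log-likelihood. The smallest total is of order $m^{2/(\gamma+2)}$.

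A wrong endpoint can also help. A shifted Gamma density with mean $x$ and standard deviation $\sigma$ has skewness $2\sigma/(x-a)$, so every component carries information about $a$. Suppose that $f^c$ contains about $\sqrt V$ separated bumps of shape $V$, whose skewness corresponds to $a^*\ne a_0$. Any other endpoint either misfits the skewness and loses $m/V$, or uses extra components and pays $V^{3/2}$. The smaller of these losses is largest at $V=m^{2/5}$, where it equals $m^{3/5}$.

The two exponents $2/(\gamma+2)$ and $3/5$ agree at $\gamma=4/3$. The main work in Theorem 1 is to show that no data set can give a wrong endpoint a larger advantage than $m^{3/5+o(1)}$.

## 3 Test Examples

The first four test distributions in [16] violate the sufficient conditions for consistency given there. Theorem 1 covers all four under model (1).

| Distribution | $\gamma$ | Bound on $p(\lvert a-a_0\rvert>\delta\mid\mathbf X_m)$ |
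|---|---|---|
| Pareto, shape 1.1 | $1$ | $\exp(-m^{2/3-o(1)})$ |
| Shifted Gamma, shape 0.5 | $1/2$ | $\exp(-m^{4/5-o(1)})$, exponent exact |
| Shifted Weibull, shape 0.5 | $1/2$ | $\exp(-m^{4/5-o(1)})$ |
| Log-logistic, shape 0.5 | $1/2$ | $\exp(-m^{4/5-o(1)})$ |

In contrast, the conditions in [16] include $\mathrm E(X-a_0)^{-2-\zeta}<\infty$ for some $\zeta>0$. This forces $F^c(a_0+t)=O(t^{2+\zeta})$. Every distribution satisfying those conditions therefore lies above the threshold, where boundary behavior alone does not guarantee endpoint consistency.

## 4 Conclusions

The shifted Gamma DPM learns the endpoint whenever the boundary exponent is below $4/3$ and some moment is finite. This includes densities that start with a jump or a pole. Above $4/3$, an arbitrarily small smooth change in the far tail can destroy consistency, even though the sample minimum remains consistent.

Theorem 2 is a worst-case statement and does not say that every density with $\gamma>4/3$ fails. We leave open the critical case $\gamma=4/3$ and the corresponding question for Beta kernels.

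## A Appendix: Approximation and Marginal Likelihood Bounds

Translate so that $a_0=0$. Fix $A\ge1$ and $\epsilon\in(0,1/50)$, and set
$$\Lambda=m^\epsilon,\qquad \tau_1=m^{-A-2},\qquad \tau=m^{-A-4}.$$
All statements are for large $m$ and data in $[0,m^A]$. Positive constants $c,C,C_j$ do not depend on $m$, the data or the mixing measure. They are uniform over endpoints in a compact subset of $(-\infty,0)$. Fix a smooth even function $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

For a finite positive measure $\nu=\sum_kw_k\delta_{(V_k,u_k)}$, define $f_{a,\nu}$ as in (1). Let $|\nu|$ be its mass, $N(\nu)$ its number of atoms, and $T(\nu)=\sum_kV_k$. An atom is *admissible* if $1\le V_k\le m^3$ and $c\le u_k\le Cm^A$.

### A.1 Approximation by Gamma Mixtures

Put $\zeta=y/u$ and $E=V(\zeta-1-\log\zeta)$. Stirling's inequality gives
$$y\,h(y\mid V,u)=\frac{V^Ve^{-V}}{\Gamma(V)}e^{-E}=:k_V(\log\zeta)\le\sqrt V e^{-E}. \tag{3}$$
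Here $k_V$ is a probability density on $\mathbb R$.

Let $b=V^{-1/2}$, $\sigma=bu$ and $P(t)=t^3/3-t$, and let $\phi$ be the standard normal density. Expanding (3), for $b\le Cm^{-1/5}$ and $|t|\le2\Lambda$,
$$\sigma\,h(u+\sigma t\mid V,u)=\phi(t)\exp\{bP(t)+O(b^2\Lambda^4)\}. \tag{4}$$

**Definition A.1.** For $g\ge0$ on $(a,\infty)$, let $\hat g(z)=e^zg(a+e^z)$. We call $g$ *$L$-regular at $a$* if $|\hat g^{(j)}|\le C_jL^j(\hat g+\tau)$ on $\mathbb R$ for all $j\ge1$.

Regularity is preserved by mixing with total weight at most one. It is also preserved by multiplying by a function $\chi\in[1/2,2]$ with $|\partial_z^j\chi|\le C_jL^j$.

**Lemma 3.** *If $a\le a'$ and $V\le m^2$, then $g=h(\cdot-a\mid V,u)$ is $(1+\sqrt V)\log m$-regular at $a'$, uniformly in $u$. Also, for $V\ge1$,*
$$|k_V^{(j)}(v)|\le C_jV^{(j+1)/2}e^{-c\sqrt V|v|},\qquad j\ge0. \tag{5}$$

**Proof.** Let $y=e^z+a'-a$ and $\varrho=e^z/y\in(0,1]$. Then
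$$(\log\hat g)'=1-\varrho+\varrho V(1-\zeta),$$
and the higher derivatives of $\log\hat g$ are bounded by $C_j(1+V+V\zeta)$. Since $V|\zeta-1|\le C(\sqrt{VE}+E)$, we obtain
$$|\hat g^{(j)}|\le C_j(1+\sqrt V)^j(1+E)^j\hat g,\qquad \hat g\le\sqrt Ve^{-E}.$$
Where $E\le2\log(m/\tau)$, this is the required bound. Elsewhere $(1+E)^j\hat g\le C_j\tau$.

For (5), take $a'=a$ and $u=1$ in the last display, and use $E\ge cV\min(v^2,|v|)\ge c(\sqrt V|v|-1)$. $\square$

The next lemma corrects the mixing weights by derivatives of the target, an idea taken from [2, 10]. We need a version that gives a pointwise majorant.

**Lemma 4.** *Let $g$ be $L$-regular at $a<0$, with $1\le L\le m$ and $\int g\le2$. Let $I\subset[0,m^A]$ be an interval whose image $\hat I$ under $x\mapsto\log(x-a)$ has length $\ell$. There is a measure $\nu$ with at most $C(1+\ell L)\Lambda^2$ atoms, all admissible and of shape $(L\Lambda)^2$, such that*
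$$f_{a,\nu}\ge g\ \text{ on }I,\qquad |\nu|\le\int g+m^{-2}.$$

**Proof.** Put $p=\hat g+\tau$, $V=(L\Lambda)^2$ and $d=1/(L\Lambda^2)$. Fix an integer $J\ge4/\epsilon$. Regularity gives $p(z+v)\le e^{C_1L|v|}p(z)$. Since $L=o(\sqrt V)$, this growth is dominated by the decay in (5).

Let $\mu_j=\int(-v)^jk_V(v)\,dv/j!$. Define $\bar\mu_j$ by the formal identity $(\sum\bar\mu_jt^j)(\sum\mu_jt^j)=1$. By (5), both $\mu_j$ and $\bar\mu_j$ are $O(V^{-j/2})$. Hence
$$\tilde p=\sum_{j<J}\bar\mu_jp^{(j)}=(1+O(1/\Lambda))\,p$$
is positive. Taylor expansion of each $p^{(j)}$, with remainder of order $J-j$, gives $\tilde p*k_V=(1+O(\Lambda^{-J}))p$.

Apply the Euler–Maclaurin bound $|d\sum_n\varphi(nd)-\int\varphi|\le C_Jd^J\int|\varphi^{(J)}|$ to $\varphi(v)=\tilde p(v)k_V(z-v)$. We have $\int|\varphi^{(J)}|\le CV^{J/2}p(z)$ and $d\sqrt V=1/\Lambda$. Therefore
$$\sum_{n\in\mathbb Z}d\,\tilde p(nd)\,k_V(z-nd)=(1+O(m^{-4}))\,p(z),\qquad z\in\mathbb R. \tag{6}$$

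Keep the terms with $nd$ within $1/L$ of $\hat I$. For $z\in\hat I$, the other terms sum to $O(e^{-c\Lambda})p(z)$. For each retained $n$, give the atom $(V,e^{nd})$ weight $(1+m^{-3})\,d\,\tilde p(nd)$. This yields the majorant and the count of atoms.

Finally, integrate (6) over the $2$-neighborhood of $\hat I$. Each retained kernel has mass at least $1-Ce^{-c\Lambda}$ there. Thus $|\nu|\le(1+2m^{-3})\{\int g+\tau(\ell+4)\}$, which suffices because $\ell\le C\log m$. $\square$

**Lemma 5.** *Let $\gamma>0$, $2/(\gamma+2)<\beta<1$, $\xi=m^{-\beta/2}$, $U=\log^2m$ and $a^*<0$. Let $g=\lambda g_\gamma+q$ satisfy $\int g\le1$, where $\lambda\in[1/2,1]$ and $q\ge0$ is a fixed smooth function with compact support in $(1,\infty)$. There is a measure $\nu$ with at most $\Lambda^4$ atoms, all admissible, such that*
$$f_{a^*,\nu}\ge g\ \text{ on }[2\xi,3U],\qquad f_{a^*,\nu}\ge(2\xi)^{\gamma-1}/\Gamma(\gamma)\ \text{ on }[0,2\xi],$$
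$$|\nu|\le\int g+Cm^{\beta-1},\qquad T(\nu)\le Cm^\beta\Lambda^7.$$
*The constants are uniform in $\lambda$.*

**Proof.** Let $\vartheta_0(x)=\exp\{-1/[(x-\frac12)(2-x)]\}$ on $(\frac12,2)$, and zero elsewhere. Put $\vartheta=\vartheta_0/\sum_{l\in\mathbb Z}\vartheta_0(2^l\,\cdot)$. Since $|\vartheta_0^{(j)}|\le C_j(1+|\log\vartheta_0|)^{2j}\vartheta_0$, we have
$$|\vartheta^{(j)}|\le C_j(\log m)^{2j}(\vartheta+\tau).$$
Also $|g^{(j)}(x)|\le C_j\min(x,1)^{-j}g(x)$, and $(x-a^*)g(x)$ is bounded.

For dyadic $t\in[\xi,6U]$, put $t'=\min(t,1)$. These bounds show that the piece $g\,\vartheta(\cdot/t)$ is $(\Lambda/t')$-regular at $a^*$. Its support has $\ell\le Ct'$. Lemma 4 majorizes it with $C\Lambda^3$ atoms of shape $\Lambda^4/t'^2$. The pieces sum to $g$ on $[2\xi,3U]$, and to at most $g$ elsewhere.

Add the atom $(\xi^{-2},|a^*|)$, whose density on $[0,2\xi]$ is at least $c/\xi$. Give it weight $C\xi^\gamma\le Cm^{\beta-1}$. $\square$

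### A.2 Bounds on the Marginal Likelihood

We bound $M$ on both sides by penalized likelihoods, in the spirit of [1]. We use the stick-breaking representation [12]. Given $\alpha$, it states that $G=\sum_kp_k\delta_{(V_k,u_k)}$, where the atoms are i.i.d. from $G_0$ and each $p_k$ is an independent $\text{Beta}(1,\alpha)$ fraction of the remaining mass.

**Lemma 6.** *There is a constant $B$ with the following property. If $a<0$, $|\tilde a-a|\le m^{-B}$, and $\nu\neq0$ has at most $m$ atoms, all admissible, then*
$$\log M(\tilde a)\ge\sum_i\log f_{a,\nu}(X_i)-m(|\nu|-1)-\theta T(\nu)-CN(\nu)\log m.$$

**Proof.** Restrict $\alpha$ to a compact subset of $(0,\infty)$ with positive prior mass. For each $k\le N(\nu)$, impose two requirements on $G$.

First, its $k$-th atom lies within $m^{-B}$ of the $k$-th atom of $\nu$. This has probability at least $m^{-C}e^{-\theta V_k}$.

Second, $0\le p_k-(1-1/m)w_k/|\nu|\le m^{-3}$. Under these requirements the remaining mass never falls below $1/(2m)$. Each stick fraction must therefore lie in a subinterval of $[0,1-1/(2m)]$ of length at least $m^{-3}$. This has conditional probability at least $m^{-C}$.

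On the relevant range, the derivatives of $\log h(x-a\mid V,u)$ in $(a,V,u)$ are bounded by a fixed power of $m$. For $B$ large, the requirements thus imply $f_{\tilde a,G}(X_i)\ge e^{-3/m}f_{a,\nu}(X_i)/|\nu|$. Conclude with $\log|\nu|\le|\nu|-1$. $\square$

Let $N_\tau$ be the first index at which the remaining mass is at most $\tau$, and let $G_\tau=\sum_{k\le N_\tau}p_k\delta_{(V_k,u_k)}$. Given $\alpha$, the variable $N_\tau-1$ is Poisson with mean $\alpha\log(1/\tau)$, and it is independent of the atoms. For fixed or Gamma-distributed $\alpha$, it follows that
$$\mathrm E(1+m^{-2})^{N_\tau}\le2. \tag{7}$$

Call an atom *narrow* if $V>m^{2/5}$, and *wide* otherwise. Let $S(\nu)$ be the sum of the shapes of the narrow atoms of $\nu$.

**Lemma 7.** *For $a\le-\delta$, we have $\log M(a)\le C+\sup_\nu\Phi_a(\nu)$. The supremum is over finitely supported $\nu$ with $|\nu|\le1$, and*
$$\Phi_a(\nu)=\sum_i\log\{f_{a,\nu}(X_i)+\tau_1\}-\theta_mS(\nu),\qquad\theta_m=\theta-m^{-2/5}\Lambda.$$

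**Proof.** Let $G'$ be the normalized remainder of $G$ after $G_\tau$, and let $Z=\int\sqrt V\,dG'$. Given $\alpha$, the measure $G'$ is $DP(\alpha,G_0)$ and independent of $G_\tau$. Jensen's inequality gives $\mathrm E(e^Z\mid\alpha)\le\int e^{\sqrt V}dG_0<\infty$. By (3),
$$\prod_if_{a,G}(X_i)\le\prod_i\{f_{a,G_\tau}(X_i)+\tau Z/\delta\}\le e^Z\exp\{\Phi_a(G_\tau)+\theta_mS(G_\tau)\}.$$
Moreover,
$$\int_{V>m^{2/5}}e^{\theta_mV}dG_0=\theta m^{2/5}\Lambda^{-1}e^{-\Lambda}\le m^{-2}.$$
Hence $\mathrm Ee^{\theta_mS(G_\tau)}\le2$ by (7). Taking expectations proves the lemma. $\square$

## B Appendix: Posterior Consistency of the Endpoint

**Proof of Theorem 1(i).** We may assume $\beta>3/5$. Put $\xi=m^{-\beta/2}/\Lambda$. Since $1-\beta\gamma/2>\beta$, we can take $\epsilon$ so small that
$$m^{3/5}\Lambda^{21}\le m^\beta,\qquad m\xi^\gamma\ge m^\beta\Lambda^9.$$
Take $A$ large. By the Markov and Chernoff inequalities and the Borel–Cantelli lemma, almost surely for all large $m$,
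$$\text{all }X_i\le m^A,\quad\text{and at least }m^\beta\Lambda^8\text{ observations lie in }[0,\xi]. \tag{8}$$
The rest of the proof is deterministic.

Let $a\in[\underline a,-\delta]$, $a'\in[-\delta/2,-\delta/4]$ and $\Delta=a'-a$. We claim that every $\nu$ in Lemma 7 satisfies
$$\log M(a')\ge\Phi_a(\nu)+2m^\beta. \tag{9}$$
Together with (2) and Lemma 7, this bounds the posterior mass of $[\underline a,-\delta]$ by $e^{-m^\beta}$. By (8), $M$ vanishes to the right of $\xi$, so the theorem follows. To prove (9), we convert $\nu$ into a mixing measure $\nu'$ for the endpoint $a'$.

*Step 1: Reductions.* Lemma 6, applied to the single atom $(1,m^A)$, gives $\log M(a')\ge-Cm\log m$. If $S=S(\nu)>m\Lambda$, then (3) gives
$$\Phi_a(\nu)\le m\log(CS)-\theta S/2\le-\theta m\Lambda/4,$$
and (9) holds. So assume $S\le m\Lambda$. There are then at most $m^{3/5}\Lambda$ narrow atoms.

Write $h_k=h(\cdot-a\mid V_k,u_k)$. For a narrow atom, put
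$$x_k=a+u_k,\qquad b_k=V_k^{-1/2},\qquad t_k(x)=\frac{x-x_k}{b_ku_k},\qquad I_k=\{x\in[0,m^A]:|t_k(x)|\le\Lambda\}.$$
By (3), $h_k\le\tau$ on $[0,m^A]\setminus I_k$.

Delete the narrow atoms for which $I_k$ is empty. This lowers $\Phi_a$ by at most $m\tau/\tau_1\le1$. Every remaining narrow atom has $x_k\ge-\delta/8$ and $u_k\le Cm^A$. Hence $u_k'=u_k-\Delta$ satisfies $u_k'\ge\delta/8$ and $c\le u_k'/u_k\le1$.

For the reduced measure, write $f=f_{a,\nu}+\tau_1$. Call a narrow atom *near* if $x_k\le1$, and let $S_0$ be the sum of the shapes of the near atoms. There are two cases.

- **Case I:** $S_0\ge m^\beta\Lambda$. We *move* all narrow atoms and *copy* the wide part.
- **Case II:** $S_0<m^\beta\Lambda$. We copy the near atoms and the wide part, and move the other narrow atoms.

In Lemma 4 at $a'$, the interval $I_k$ has $\ell\le C\Lambda b_k$. Majorizing a $(1+\sqrt{V_k})\log m$-regular function on $I_k$ therefore takes at most $C\Lambda^3\log m$ atoms, of total shape at most $\Lambda^6V_k$.

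*Step 2: Moving an atom.* Put
$$P_k=P(t_k)\mathbf 1_{I_k},\qquad \rho=m^{-2/5}\Lambda^5,\qquad D_k=\sum_i\frac{w_kh_k(X_i)P_k(X_i)}{f(X_i)}.$$
We construct a number $e_k$ with $|e_k|\le\Lambda^7b_k$, and a measure $\nu_k$ with $|\nu_k|\le1+Cm^{-2/5}\Lambda^{10}$, such that
$$f_{a',\nu_k}\ge h_k(1+e_kP_k-\rho)-\tau\quad\text{on }[0,m^A], \tag{10}$$
$$e_kD_k+\theta V_k-\theta T(\nu_k)\ge\frac{\theta\Delta V_k}{2u_k}. \tag{11}$$

Suppose first that $b_kD_k\ge-\theta V_ku_k'/(2u_k)$. Let $\nu_k$ be the unit mass at $(V_k',u_k')$, where $V_k'=V_k(u_k'/u_k)^2$. The new component has the same mean and variance as $h_k$. By (4), inequality (10) holds with
$$e_k=(V_k')^{-1/2}-b_k=b_k\Delta/u_k'.$$
We have $e_kD_k\ge-\theta\Delta V_k/(2u_k)$ and $V_k-V_k'\ge\Delta V_k/u_k$, which gives (11).

Otherwise the data strongly favor a smaller skewness, and we change the skewness in that direction. Set
$$e_k=-\Lambda^7b_k,\qquad\chi=1+e_kP(t_k)\,\omega(t_k/\Lambda).$$
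Then $\chi\in[1/2,2]$. In the variable $z=\log(x-a')$, we have $|\partial_z^j\chi|\le C_jV_k^{j/2}$. By Lemma 3, $h_k\chi$ is $(1+\sqrt{V_k})\log m$-regular at $a'$. Because $P$ is odd, (4) gives $\int h_k\chi\le1+Cb_k^2\Lambda^{10}$.

Let $\nu_k$ be the majorant of $h_k\chi$ on $I_k$ from Lemma 4. Then (10) holds. Also $e_kD_k\ge c\Lambda^7V_k\ge\theta T(\nu_k)$, which gives (11) because $\Delta\le u_k$.

*Step 3: Copying.* Let $g$ be either the wide part $\sum_{\rm wide}w_kh_k$ or the kernel $h_k$ of a copied near atom. By Lemma 3, $g$ is $L$-regular at $a'$, with $L=2m^{1/5}\log m$ or $L=(1+\sqrt{V_k})\log m$ respectively. In both cases $L\xi\to0$ uniformly.

We transfer a little mass from the left of $0$ to its right. Put
$$v=L(z-\log|a'|),\qquad\chi=1+\kappa\,\omega(v)-\tfrac12\omega(v+2),\qquad\kappa=e^{-5C_1}/4,$$
where $C_1$ is the regularity constant from Lemma 3. Then $\chi\ge1$ for $x\ge0$, and $\chi=1+\kappa$ on $[0,\xi]$.

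The function $p=\hat g+\tau$ satisfies $|(\log p)'|\le C_1L$, so
$$\int p\,(\chi-1)\,dz\le L^{-1}p(\log|a'|)\,(4\kappa e^{2C_1}-e^{-3C_1})=0.$$
Thus $\int g\chi\le\int g+C\tau$, and $g\chi$ is still $L$-regular.

Majorize $g\chi$ by Lemma 4, on $[0,m^A]$ for the wide part and on $I_k$ for a near atom. The total shape used is at most $m^{3/5}\Lambda^5$ for the wide part, and at most $m^\beta\Lambda^7$ for all copied near atoms together.

*Step 4: Comparison.* Let $\nu'$ be the sum of three measures:

- the replacement of the wide part;
- the replacements of the narrow atoms, multiplied by their weights $w_k$;
- the measure $m^{-1}\delta_{(1,m^A)}$, whose density on $[0,m^A]$ is at least $4\tau_1$.

All atoms are admissible, and
$$N(\nu')\le m^{3/5}\Lambda^5,\qquad|\nu'|\le1+Cm^{-2/5}\Lambda^{10}.$$

Define $R_i=\sum_{\rm moved}w_kh_k(X_i)e_kP_k(X_i)/f(X_i)$. Then $|R_i|\le m^{-1/5}\Lambda^{10}$ and $\sum_iR_i=\sum_{\rm moved}e_kD_k$. Steps 2 and 3 give
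$$f_{a',\nu'}(X_i)\ge f(X_i)(1+R_i-\rho).$$

In Case II, an observation $X_i\le\xi$ lies in no interval $I_k$ of a moved atom. For such an observation, $R_i=0$ and the moved atoms contribute at most $\tau$ to $f(X_i)$. Step 3 then gives the stronger bound $f_{a',\nu'}(X_i)\ge(1+\kappa)f(X_i)$.

Now use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, together with Lemma 6, (8) and (11). This yields
$$\log M(a')-\Phi_a(\nu)\ge\sum_{\rm moved}\frac{\theta\Delta V_k}{2u_k}+\mathbf 1_{\rm II}\,m^\beta\{\Lambda^8\log(1+\kappa)-\theta\Lambda^7\}-Cm^{3/5}\Lambda^{20}.$$
In Case I, the first term is at least $cS_0\ge cm^\beta\Lambda$. In Case II, the second term is at least $m^\beta\Lambda$. The last term is $o(m^\beta)$. This proves (9). $\square$

**Proof of Theorem 1(ii).** Fix $a^*\in(\underline a,-\delta)$ and $\beta'$ with $2/(\gamma+2)<\beta'<\min(\beta,1)$. Take $\nu$, $\xi$ and $U$ from Lemma 5, with $g=g_\gamma$ and exponent $\beta'$.

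Almost surely for large $m$, all observations lie in $[m^{-3/\gamma},3U]$, and at most $m^{\beta'}$ lie below $2\xi$. At the latter observations $f_{a^*,\nu}/f^c\ge m^{-C}$. At all others this ratio is at least one. Lemma 6 gives
$$\int_{a<-\delta}M\,d\pi\ge\exp(-Cm^{\beta'}\Lambda^7)\prod_if^c(X_i).$$
The ratio $\int M\,d\pi/\prod_if^c(X_i)$ has mean at most one, so it is eventually at most $m^2$, almost surely. Choose $\epsilon<(\beta-\beta')/7$ to conclude. $\square$

## C Appendix: Posterior Inconsistency of the Endpoint

We first show that wider components cannot repair the skewness of a single Gamma component. Let $d_\Lambda(g,H)$ be the supremum of $|\int\varphi\,(g-H)|$ over $1$-Lipschitz functions $\varphi$ with $|\varphi|\le1$ and support in $[-\Lambda,\Lambda]$.

**Lemma 8.** *Let $\Lambda_n\to\infty$, and let $b_n\ne b_n'$ be positive and $o(1/\Lambda_n)$. On $[-\Lambda_n,\Lambda_n]$, suppose that:*

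- *$H_n$ is the Gamma density of shape $b_n^{-2}$, standardized to mean $0$ and variance $1$;*
- *$g_n$ is zero or has the form $e^{c_0+c_1t}(1+b_n't)^{c_2}$, with real coefficients depending on $n$;*
- *$W_n\ge0$, and $e^{0.48t^2}W_n(t)$ is convex.*

*Then $\liminf_n d_{\Lambda_n}(g_n+W_n,H_n)/|b_n'-b_n|>0$.*

**Proof.** We begin with an observation. Suppose that $\tilde W_n\ge0$ has the stated convexity property. Suppose also that, for some polynomial $Q$, we have $\limsup\int\varphi\tilde W_n\le\int\varphi Q\phi$ for all smooth compactly supported $\varphi\ge0$. Then $\tilde W_n\to0$ locally uniformly.

Indeed, for $|t|\le R\le y$, convexity gives
$$\tilde W_n(t)\le e^{0.48y^2}\{\tilde W_n(y)+\tilde W_n(-y)\}.$$
Averaging smoothly over $y\in[R,R+1]$ gives
$$\limsup_n\sup_{|t|\le R}\tilde W_n(t)\le\sup_{|y|\ge R}|Q(y)|e^{-0.02y^2}.$$
The right side tends to zero as $R\to\infty$, which proves the observation.

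Suppose that the lemma fails, and pass to a subsequence on which the distance is $o(|b_n'-b_n|)$. Since $H_n\to\phi$ locally uniformly and $g_n\ge0$, the observation gives $W_n\to0$. Hence $g_n\to\phi$ in the sense of distributions. In particular, $g_n\ne0$ for large $n$.

Let $\Psi_b(t)=\{\log(1+bt)-bt\}/b^2$. The function $\log H_n$ is affine plus $(1-b_n^2)\Psi_{b_n}$. For suitable coefficients we therefore have
$$\log(g_n/H_n)=c_{0n}+c_{1n}t+c_{2n}\Psi_{b_n'}+(1-b_n^2)(\Psi_{b_n'}-\Psi_{b_n}).$$
Locally uniformly, $\Psi_{b_n'}\to-t^2/2$ and $(\Psi_{b_n'}-\Psi_{b_n})/(b_n'-b_n)\to t^3/3$. Put
$$\varsigma_n=|c_{0n}|+|c_{1n}|+|c_{2n}|+|b_n'-b_n|.$$
Along a further subsequence, $\varsigma_n^{-1}\log(g_n/H_n)$ converges locally uniformly to a nonzero polynomial $Q$.

We must have $\varsigma_n\to0$. Otherwise, along a subsequence, $g_n/H_n$ would stay above $1+c$ or below $1-c$ on some interval, contradicting $g_n\to\phi$. Consequently $(g_n-H_n)/\varsigma_n\to Q\phi$ locally uniformly.

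The distance is $o(\varsigma_n)$, so $W_n/\varsigma_n\to-Q\phi$ in the sense of distributions. The observation now forces $Q=0$, a contradiction. $\square$

Fix $\gamma>4/3$ and $\beta\in(2/(\gamma+2),3/5)$. Take $A=1$, and take $\epsilon$ so small that $m^\beta\Lambda^{16}\le m^{3/5}$. Set
$$U=\log^2m,\quad V=m^{2/5}\Lambda^{-4},\quad b=V^{-1/2},\quad K=\lfloor\sqrt V/\Lambda^2\rfloor,\quad w=\Lambda^{-3}.$$
Then $KV\sim m^{3/5}\Lambda^{-8}$. For $a^*\in(\underline a,0)$ and $1\le k\le K$, let
$$u_k=U(1+k/K),\qquad t_k(x)=\frac{x-a^*-u_k}{bu_k}.$$
Call $\{|t_k|\le\Lambda\}$ the $k$-th *cell*, and $\{|t_k|\le2\Lambda\}$ its *double*. The doubles are disjoint and lie in $[U/2,3U]$. Define a row of $K$ bumps by
$$q_{m,a^*}(x)=\frac wK\sum_{k=1}^Kh(x-a^*\mid V,u_k)\,\omega(t_k(x)/\Lambda).$$
This function is smooth and bounded by $C/\Lambda$, and its integral lies in $[w-\tau,w]$.

**Lemma 9.** *Fix $a^*\in(\underline a,0)$, $\eta'>0$, and a smooth function $q_-\ge0$ with compact support in $(1,\infty)$. Consider probability densities of the form*
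$$f^c=\lambda g_\gamma+q_-+q_{m,a^*}+q_+,$$
*where $\lambda\in[1/2,1]$, and $q_+\ge0$ vanishes on $(-\infty,3U]$ and has $\int q_+\le m^{-2}$. As $m\to\infty$, uniformly over these densities,*
$$\mathrm E_{f^c}\,p(|a-a^*|>\eta'\mid\mathbf X_m)\to0.$$

**Proof.** We use the scheme of prior mass bounds and tests from [5], keeping track of the leading constants.

*Step 1: The denominator.* With probability at least $1-2/m$, all observations lie in $[0,3U]$. Apply Lemma 5 to $\lambda g_\gamma+q_-$, and add the atoms $(V,u_k)$ with weights $w/K$. Since $\gamma>1$, the resulting mixture majorizes $f^c$ on all of $[0,3U]$. Its mass is at most $1+Cm^{\beta-1}$, and its total shape is $(1+o(1))KV$. On this event, Lemma 6 gives
$$\int M\,d\pi\ge e^{-1.01\theta KV}\prod_if^c(X_i). \tag{12}$$

*Step 2: Few components are as narrow as the bumps.* Call an atom of $G_\tau$ *sharp* if its shape exceeds $0.9V$, and let $n_s$ be the number of sharp atoms. With $z=m^{-2}e^{0.9\theta V}$, inequality (7) gives $\mathrm Ez^{n_s}\le2$. Under the prior, therefore,
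$$\Pr(n_s>1.2K)\le2z^{-1.2K}\le e^{-1.07\theta KV}. \tag{13}$$

*Step 3: The remaining mixtures misfit many cells.* Let $n_s\le1.2K$ and $|a-a^*|>\eta'$. At least $0.4K$ doubles contain the mean $a+u$ of at most one sharp atom. Fix such a $k$. Express densities on its cell in the variable $t=t_k(x)$, and multiply them by $K/w$.

In these units, $f^c$ equals the standardized Gamma density $H$ of shape $V$, up to a term of mass $O(m^{-2})$. This holds because $g_\gamma$ is smaller than every power of $m$ on $[U/2,3U]$.

For $f_{a,G}$, note that $x-a$ is proportional to $1+b't$, where
$$b'=\frac{bu_k}{u_k+a^*-a},\qquad b'/b\to1,\qquad|b'-b|\ge cb/U.$$
Split $f_{a,G}$ on the cell into three parts.

- The sharp atom with mean in the double, if there is one, has the form of $g_n$ in Lemma 8.
- An atom of $G_\tau$ with shape $\tilde V\le0.9V$ has logarithmic second derivative $-(\tilde V-1)b'^2/(1+b't)^2\ge-0.96$. The sum of these atoms therefore has the convexity property of $W_n$.
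- The rest has mass $O(m^{-2})$. Indeed, $G-G_\tau$ has mass at most $\tau$. For any other sharp atom, points of the cell satisfy $|(x-a)/u-1|\ge cb\Lambda$, so the Chernoff bound gives the cell probability at most $2e^{-c\Lambda^2}$.

Since $U=o(\Lambda)$, Lemma 8 shows that the two rescaled densities are at $d_\Lambda$-distance at least $b/\Lambda$ for large $m$. This bound is uniform in $k$, $a$ and $G$, because any violating sequence would contradict that lemma.

Divide each cell into $n_0=\lceil\Lambda^3/b\rceil\le V$ equal bins. Their width in $t$ is at most $2b/\Lambda^2$. Let $\Delta_k$ be the sum, over the bins of our cell, of the absolute differences between the two rescaled masses. Replacing a Lipschitz function by a step function gives
$$b/\Lambda\le\Delta_k+2b\Lambda^{-2}(\Delta_k+3).$$
Hence $\Delta_k\ge b/(2\Lambda)$.

Sum over these cells and return to the original units. We obtain a function $\varphi$, equal to $+1$ or $-1$ on each bin and to zero off the cells, such that
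$$\int\varphi\,(f_{a,G}-f^c)\ge2\varepsilon_m,\qquad\varepsilon_m=0.1\,b\Lambda^{-4}.$$

*Step 4: Testing.* Reject $f^c$ if $m^{-1}\sum_i\varphi(X_i)-\int\varphi f^c\ge\varepsilon_m$ for one of the $2^{Kn_0}$ sign functions $\varphi$. By Hoeffding's inequality, the type I error is at most $2^{Kn_0}e^{-m\varepsilon_m^2/2}$. The type II error at each mixture of Step 3 is at most $e^{-m\varepsilon_m^2/2}$.

Combining these bounds with (12), (13) and Fubini's theorem gives
$$\mathrm E_{f^c}\,p(|a-a^*|>\eta'\mid\mathbf X_m)\le\frac2m+2^{KV}e^{-m\varepsilon_m^2/2}+e^{1.01\theta KV}\left(e^{-1.07\theta KV}+e^{-m\varepsilon_m^2/2}\right).$$
Since $m\varepsilon_m^2\asymp\Lambda^4KV$, the right side tends to zero. $\square$

**Proof of Theorem 2.** As in the classical inconsistency examples [3, 4], we make different features of the truth control the posterior at widely separated sample sizes.

Let $(a_j)$ be a dense sequence in $(\underline a,0)$, and put $m_0=2$. We choose $m_1<m_2<\cdots$ inductively. Write $U_j$ and $w_j$ for the values of $U$ and $w$ at $m_j$, and put $q_j=q_{m_j,a_j}$. Take $m_j$ so large that:

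- the expectation in Lemma 9 is at most $2^{-j}$ when $a^*=a_j$, $\eta'=2^{-j}$ and $q_-=\sum_{i<j}q_i$;
- $U_j>6U_{j-1}+2$ and $q_j\le1$;
- $w_j(3U_j)^j\le2^{-j-1}\eta\,m_{j-1}^{-2}$.

Define
$$f^c=\lambda g_\gamma+\sum_jq_j,\qquad\lambda=1-\sum_j\int q_j\in[1-\eta/2,1].$$
The $q_j$ have disjoint supports in $(1,\infty)$ that tend to infinity. Together with the bounds on $q_j$ and $w_j$, this gives the regularity, moment and distance claims in (i).

Now let $\gamma>2$. The hypotheses of Corollary 1.2 in [16] are that $f^c$ is continuous, bounded and positive on $(0,\infty)$, and that three functions are $f^c$-integrable:

- $\log f^c$;
- the logarithm of the ratio of $f^c(x)$ to the infimum of $f^c$ on a short interval adjacent to $x$, taken to the right if $x<1$ and to the left otherwise;
- $\max(x^{2+\zeta},x^{-2-\zeta})$, for some $\zeta>0$.

Since $g_\gamma/2\le f^c\le C$, the first two are $O(1+x+|\log x|)$. The third is integrable for $\zeta<\gamma-2$. This proves (i).

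For each $j$, the density $f^c$ has the form required by Lemma 9 at $m=m_j$, with $q_+=\sum_{i>j}q_i$. Hence
$$\sum_j\mathrm E_{f^c}\,p(|a-a_j|>2^{-j}\mid\mathbf X_{m_j})<\infty,$$
so these posterior probabilities tend to zero almost surely. Every $a^*\in[\underline a,0]$ is the limit of a subsequence of $(a_j)$, which proves (ii). $\square$
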